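# Stable Initialization for Deep, Infinitely Wide Mean-Aggregation GCNs: A Node-Norm Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) ask the initialization of a graph convolutional network (GCN) to keep three quantities stable as depth grows: the forward signal, the gradient, and the graph embedding variation. They prove that common initializations fail, and they search numerically over layer-wise weight variances. We prove that their goal can be reached, and we identify a sharp obstruction. We work at infinite width, on connected non-complete graphs, with mean aggregation, which is the usual GCN aggregation on regular graphs.

First, with the activation $\cosh x-2$ and zero biases, almost every input on every such graph admits layer-wise variances that stabilize all three metrics. Second, with an activation tailored to the graph and input, two alternating variances after the first layer do so for an open set of inputs, along an exponentially attracting orbit. Third, consider schedules that keep the forward variance nearly constant and the embedding variation small, with biases allowed. Some activation admits stable schedules of this kind if and only if the second largest eigenvalue modulus of the aggregation matrix exceeds $\sqrt2-1$. In all constructions, the norms of the embeddings carry the variation between nodes.

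## 1 Introduction

Depth lets a graph neural network combine information from distant nodes. It also makes node embeddings resemble each other, which is known as over-smoothing (Oono & Suzuki, 2020; Cai & Wang, 2020).

Wang et al. (2025) treat this as a problem of signal propagation at initialization. They require stability of three metrics: forward signal propagation (FSP), backward signal propagation (BSP), and graph embedding variation (GEV). Their theorems are negative, showing that standard choices lose at least one metric. Their remedy, SPoGInit, tunes one weight variance per layer on the given input and is supported by experiments. This leaves open whether such a search has a solution at unbounded depth.

There is reason to doubt it. The known way to avoid over-smoothing through the weight variance is to enter a chaotic phase (Epping et al., 2024), and chaos is associated with exploding gradients (Schoenholz et al., 2017). Indeed, small squared angles between embeddings and squared gradients are multiplied by the same factor in each layer. Aggregation then shrinks the angles but not the common component of the gradient.

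However, embeddings can also differ in *norm*. Norm differences have their own multiplier, and layer-wise variances can control the two multipliers separately. Our contributions, all for infinitely wide mean-aggregation GCNs on connected non-complete graphs, are the following.

- **One activation for all graphs.** With $\cosh x-2$ and zero biases, almost every input admits an input-dependent schedule that stabilizes all three metrics (Theorem 3.1).
- **An attracting solution.** With a tailored activation, one eventually 2-periodic schedule is stable for an open set of inputs, and nearby covariances converge to the same non-over-smoothed orbit (Theorem 3.2).
- **A sharp limit.** With nearly constant forward variance and small variation, no activation is stable when the second eigenvalue modulus is below $\sqrt2-1$. Above it, some activation is stable on an open set of inputs, using biases and input-dependent schedules (Theorem 3.3).

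## 2 Preliminaries and Background

### 2.1 Graph convolutional networks

**Graph.** Throughout, the graph is connected and not complete, and has $n$ nodes. Let $\tilde A$ and $\tilde D$ be its adjacency and degree matrices after adding self-loops. We aggregate with $P=\tilde D^{-1}\tilde A$. On regular graphs this is the matrix used by Wang et al.

Let $\pi$ be the stationary distribution of $P$. Put $\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i$ and $|x|^2=\langle x,x\rangle_\pi$. The matrix $P$ is self-adjoint for this inner product, and $P^n$ has positive entries. Let $\lambda$ be the largest modulus of an eigenvalue of $P$ on $\mathbf 1^\perp$, so that $0<\lambda<1$. Let $U$ be the sum of the eigenspaces for $\pm\lambda$, and let $x^U$ be the orthogonal projection of $x$ onto $U$.

**Vanilla GCN.** Given features $X^{(0)}=X\in\mathbb R^{n\times d_0}$, set
$$H^{(l)}=PX^{(l-1)}W^{(l)}+\mathbf 1b^{(l)},\qquad X^{(l)}=\phi(H^{(l)}).$$
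An *activation* is a non-constant smooth function with $|\phi|+|\phi'|+|\phi''|\le Ce^{C|x|}$. The output $H^{(L)}$ has $n_c\ge2$ columns. The loss $\ell$ is the mean cross-entropy over a nonempty training set with arbitrary fixed labels.

### 2.2 Initialization

Entries of $W^{(l)}$ are $N(0,\sigma_l^2/d_{l-1})$, entries of $b^{(l)}$ are $N(0,\tau_l^2)$, and all are independent. A *schedule* is a sequence $(\sigma_l,\tau_l)_{l\ge1}$ with $\sigma_l>0$ and $\tau_1=0$. The depth-$L$ network uses its first $L$ terms. SPoGInit searches among schedules with zero biases.

For $h\sim N(0,\Sigma)$, put $G_\phi(\Sigma)=\mathbb E[\phi(h)\phi(h)^\top]$ and $\dot G_\phi=G_{\phi'}$. At infinite width, the columns of $H^{(l)}$ are independent $N(0,\Sigma^{(l)})$ vectors, where
$$\Sigma^{(1)}=\frac{\sigma_1^2}{d_0}PXX^\top P^\top,\qquad \Sigma^{(l+1)}=\sigma_{l+1}^2PG_\phi(\Sigma^{(l)})P^\top+\tau_{l+1}^2\mathbf 1\mathbf 1^\top .$$
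The contribution of layer $k$ to the tangent kernel satisfies
$$\Theta^{(k,k)}=\Sigma^{(k)},\qquad \Theta^{(k,l+1)}=\sigma_{l+1}^2P\big(\dot G_\phi(\Sigma^{(l)})\circ\Theta^{(k,l)}\big)P^\top,$$
where $\circ$ is the entrywise product. These standard recursions (Du et al., 2019; Yang, 2020; Wang et al., 2025) define our model. All the matrices $\Sigma$ and $\Theta$ are positive semi-definite (PSD).

## 3 Theoretical Analysis of Layer-wise Initializations

Let $H=H^{(L)}$ have columns $H_c$, and let $g=\partial\ell/\partial H$.

**Forward signal propagation** is measured by $\mathbf M_{\rm FSP}^{(L)}=\mathbb E\|H\|_F^2/\|X\|_F^2$.

**Backward signal propagation** is measured by $\mathbf M_{\rm BSP}^{(k,L)}=\mathbb E\operatorname{tr}(g^\top\Theta^{(k,L)}g)$. This is the infinite-width squared gradient norm at layer $k$, with each parameter weighted by its initial variance. The metric of Wang et al. is the case $k=1$, times the constant $d_0/\sigma_1^2$.

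**Graph embedding variation** is measured by
$$\mathbf M_{\rm GEV}^{(L)}=\mathbb E\,\frac{\sum_c\langle H_c,(I-P)H_c\rangle_\pi}{\sum_c|H_c|^2}.$$
On regular graphs this is their normalized Dirichlet energy.

A schedule is **stable** for $X$ if $\mathbf M_{\rm FSP}^{(L)}$, $\mathbf M_{\rm GEV}^{(L)}$, and $\mathbf M_{\rm BSP}^{(k,L)}$ for every fixed $k$ all have a positive lower limit and a finite upper limit as $L\to\infty$.

### 3.1 Theoretical results on existence

**Theorem 3.1.** *Let $\phi(x)=\cosh x-2$ and $s_i=\|(PX)_{i,:}\|^2$. Suppose $s^U\ne0$, which holds for Lebesgue-almost every $X$. Then there is a stable schedule for $X$ with zero biases and with $\sigma_l$ bounded above and away from zero.*

*For any $\eta>0$, the schedule can be chosen so that, for all large $l$, the centered vector of node variances $(\Sigma^{(l)}_{ii})_i$ makes an angle less than $\eta$ with $U$.*

The surviving variation therefore reflects the graph. When $U$ is spanned by the second eigenvector of $P$, the node norms approximate the vector used in spectral clustering. The proof is in Appendix C.

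Like SPoGInit, this schedule is fitted to one input. The next theorem gives a solution that withstands perturbations. Two nodes are *twins* if they have the same closed neighborhood.

**Theorem 3.2.** *Suppose the norms $\|(PX_0)_{i,:}\|$ are positive and differ for any two non-twin nodes, which holds for almost every $X_0$. Then there are a compactly supported activation, a zero-bias schedule with $\sigma_{l+2}=\sigma_l$ for $l\ge2$, and a neighborhood of $X_0$ with the following properties.*

1. *The schedule is stable for every $X$ in the neighborhood.*
2. *For these inputs, $\Sigma^{(2j+1)}$ converges to one matrix $\Sigma^*$, whose diagonal entries differ for non-twin nodes. The two-layer covariance map is a contraction on a neighborhood of $\Sigma^*$ in the PSD cone.*

Thus a GCN can avoid over-smoothing while its gradients neither vanish nor explode and all small covariance perturbations decay. The limit can also depend on the input. If a graph automorphism moves some twin class, applying it to $X_0$ gives a different limit under the same activation and schedule. The proof is in Appendix D.

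### 3.2 Theoretical results for a nearly constant forward signal

Both constructions let the forward variance change between layers. We now ask what is possible when it is nearly constant.

For $h\sim N(0,\Sigma)$, write $m=\pi^\top h$ and $\delta=h-m\mathbf 1$. Define
$$q=\mathbb Em^2,\qquad a=\frac{\mathbb E[m\delta]}{q},\qquad v=\frac{\mathbb E|\delta|^2}{q}.\tag{1}$$
Here $q$ is the common variance and $v$ is the relative variation, which vanishes on over-smoothed states. We have $a\perp\mathbf 1$ and $|a|^2\le v$. The vector $a$ records norm differences, since $\Sigma_{ii}/q=1+2a_i+O(v)$. A subscript $l$ refers to $\Sigma^{(l)}$.

Call a schedule *$(q_*,\epsilon)$-flat from layer $k$* if $|q_l-q_*|\le\epsilon$ and $v_l\le\epsilon$ for all $l\ge k$.

**Theorem 3.3.** *Allow biases.*

1. *Let $\lambda<\sqrt2-1$. For every activation and every $q_*>0$, there are $\epsilon,C>0$ and $\mu<1$ such that every schedule that is $(q_*,\epsilon)$-flat from a layer $k$ satisfies one of the following for all $L\ge k$:*
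$$\mathbf M_{\rm BSP}^{(k,L)}\le C\mu^{L-k},\qquad\text{or}\qquad \mathbf M_{\rm BSP}^{(k,L)}\ge C^{-1}\mu^{-(L-k)}\,v_L .$$
*No such schedule is stable.*
2. *Let $\lambda>\sqrt2-1$. There are an activation and a $q_*>0$ such that, for every $\epsilon>0$, each input in some nonempty open set admits a stable schedule that is $(q_*,\epsilon)$-flat from layer 1.*
3. *There is an absolute constant $\lambda_0<1$ such that, for $\lambda>\lambda_0$, the activation in part 2 can be taken to be GELU or SiLU.*

No graph has $\lambda=\sqrt2-1$. The matrix $P$ is rational, and the algebraic conjugates of $\pm(\sqrt2-1)$ have modulus greater than one. Parts 1 and 2 therefore cover all graphs under consideration. The proof is in Appendix E.

## 4 Initialization by steering node norms

For $m\sim N(0,q)$, define
$$V(q)=\mathbb E\phi(m)^2,\qquad \chi(q)=\frac{q\,\mathbb E\phi'(m)^2}{V(q)},\qquad \nu(q)=\frac{\mathbb E[m\phi(m)\phi'(m)]}{V(q)}=\frac{qV'(q)}{V(q)}.$$
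Let $\theta_l=1-\tau_{l+1}^2/q_{l+1}$ be the share of $q_{l+1}$ that comes from the weights. We describe a schedule by its *actions* $(q_l,\theta_l)\in(0,\infty)\times(0,1]$. They are realized by
$$\sigma_{l+1}^2=\frac{\theta_lq_{l+1}}{\pi^\top G_\phi(\Sigma^{(l)})\pi},\qquad \tau_{l+1}^2=(1-\theta_l)q_{l+1}.\tag{2}$$
Zero bias means $\theta_l=1$. Define the gradient gain $\rho_{k,l}=\pi^\top\Theta^{(k,l)}\pi/q_l$. Rescaling $(\sigma_l,\tau_l)$ changes $q_l$ but not $a_l$, $v_l$ or $\rho_{k,l}$. The action at layer $l$ may therefore be chosen after these three quantities are known.

When $v$ is small, an action multiplies $\rho$ by about $\theta\chi$ and $|a^U|$ by about $\theta\lambda|\nu|$. This motivates the vector
$$z(q,\theta)=\big(\log(\theta\chi(q)),\ \log(\theta\lambda|\nu(q)|)\big)\in\mathbb R^2 .$$

**Steering rule.** Fix a finite set of actions and a starting layer $k$. At each layer $l\ge k$, compute
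$$p_l=\big(\log\rho_{k,l},\ \log(|a_l^U|/|a_k^U|)\big),$$
and choose an action that minimizes $\langle p_l,z(q,\theta)\rangle$.

**Proposition 4.1.** *Suppose the actions have $\nu(q)\neq0$, and that $0$ lies in the interior of the convex hull of their vectors $z$. For every $K\ge1$ there are $\epsilon_1,C>0$ with the following property. If $\epsilon:=|a_k^U|\in(0,\epsilon_1]$ and $v_k\le K\epsilon^2$, then under the steering rule, for all $k\le k'\le L$,*
$$C^{-1}\epsilon^2\le v_L\le C\epsilon^2,$$
*and all entries of $\Sigma^{(L)}$ and $\Theta^{(k',L)}$ lie in $[C^{-1},C]$. Moreover, $\limsup_l|a_l-a_l^U|/|a_l^U|\le C\epsilon$.*

The proof is in Appendix B.

## 5 Related works

**Over-smoothing in GCNs.** Oono & Suzuki (2020) and Cai & Wang (2020) prove over-smoothing under norm conditions on the weights. Arroyo et al. (2025) relate it to vanishing gradients. Zhu et al. (2026) use the master stability method of Pecora & Carroll (1998) to design reaction–diffusion layers that form patterns. Our linearization is in the same spirit, but the layer remains a vanilla GCN layer with independent centered weights.

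**Signal propagation.** Apart from Wang et al. (2025), the closest work is Epping et al. (2024). They linearize the covariance recursion at the over-smoothed state, for row-stochastic aggregation and shared variances, and find a non-over-smoothing phase that they identify with chaos. We separate the norm and angle modes of this linearization, and we control the nonlinear dynamics together with the gradient.

Up to normalization, $\chi$ and $\nu$ are the perpendicular and parallel susceptibilities of fully connected networks (Poole et al., 2016; Roberts et al., 2022). The latter work also describes the unstable variance dynamics of GELU and SiLU.

**Borrowed tools.** The steering rule is the greedy strategy of approachability theory (Blackwell, 1956). Inequality (9) below is Heisenberg's uncertainty inequality in Gaussian form. Designing an activation to obtain a desired kernel appears in Simon et al. (2022).

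## 6 Limitations and future works

The results concern initialization at infinite width. We make no claim about finite width, training or accuracy, and we do not treat symmetric normalization on irregular graphs.

In Theorem 3.1 and parts 2 and 3 of Theorem 3.3, the lower bound on GEV is independent of depth but may be small. Since $\nu$ also multiplies errors in the overall scale, those schedules are not claimed to work for perturbed inputs. Theorem 3.2 has that robustness, but it uses an oscillatory activation that depends on the graph and on $X_0$. The lower bound in Theorem 3.3 applies only to flat schedules. Whether one monotone activation gives attracting stable solutions on all graphs remains open.

## 7 Conclusion

For infinitely wide mean-aggregation GCNs, the three requirements of Wang et al. are compatible on every connected non-complete graph. Node norms sustain the embedding variation, while layer-wise variances keep the gradient bounded above and below. Within flat schedules this is possible exactly when $\lambda>\sqrt2-1$.

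# Appendix

## A From kernels to metrics

**Lemma A.1.** *Write $\Sigma=\Sigma^{(L)}$ and $\Theta=\Theta^{(k,L)}$, and assume $q_L>0$.*

1. *$\mathbf M_{\rm FSP}^{(L)}=n_c\operatorname{tr}\Sigma/\|X\|_F^2$.*
2. *$\mathbf M_{\rm GEV}^{(L)}\ge\frac{(1-\lambda)v_L}{3(1+v_L)}$. If $v_L\to0$, then $\mathbf M_{\rm GEV}^{(L)}\to0$.*
3. *$\beta^\top(\Sigma\circ\Theta)\beta\le\mathbf M_{\rm BSP}^{(k,L)}\le C\|\Theta\|$. Here $\beta=\beta(\Sigma)\ge0$, and its entries at training nodes are bounded away from zero when $\Sigma$ is bounded.*

*Proof.* Part 1 is immediate.

For part 2, let $Y$ and $Y'$ be the numerator and denominator in the GEV. Then $\mathbb EY\ge n_c(1-\lambda)qv$ and $\mathbb EY'=n_cq(1+v)$. Since $Y$ is a nonnegative Gaussian quadratic form, $\mathbb EY^2\le3(\mathbb EY)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb E[Y/Y']\,\mathbb EY'\ge(\mathbb E\sqrt Y)^2\ge(\mathbb EY)^3/\mathbb EY^2\ge\mathbb EY/3 .$$
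Next, $Y/Y'\le2$, $\mathbb EY/q\le2n_cv$, and $Y'/q$ dominates the square of a standard Gaussian. So $v\to0$ gives $Y/Y'\to0$ in probability, and hence in mean.

In part 3, the upper bound holds because $g$ is bounded. Let $h$ and $g_1$ be the first columns of $H$ and $g$, and put $\beta_i=\mathbb E\,\partial g_{i1}/\partial h_i$. This is zero off the training set. On the training set it is a positive multiple of $\mathbb E[p(1-p)]$, where $p\in(0,1)$ is a softmax probability, so it is positive and continuous in $\Sigma$.

Gaussian integration by parts gives $\mathbb E[(g_1-\beta\circ h)h^\top]=0$. Hence $\mathbb E[g_1g_1^\top]\succeq\operatorname{diag}(\beta)\Sigma\operatorname{diag}(\beta)$. Pairing with the PSD matrix $\Theta$ proves the lower bound. ∎

## B Signal propagation near the over-smoothed state

Fix a compact interval $J\subset(0,\infty)$. Constants may depend on the graph, $\phi$ and $J$, but not on $\theta$ or the depth. On $J$, the functions $V$ and $\chi$ are bounded above and away from zero.

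### B.1 One layer

**Lemma B.1.** *There is $v_0>0$ such that, if $q_l\in J$ and $v_l\le v_0$, then with $\chi,\nu$ evaluated at $q_l$,*
$$a_{l+1}=\theta_l\big(\nu Pa_l+O(v_l)\big),\tag{3}$$
$$v_{l+1}\le\theta_l\chi\big(\lambda^2v_l+C|a_l|^2+Cv_l^{3/2}\big).\tag{4}$$
*The entries of $\Sigma^{(l)}$ are positive and within a factor 2 of each other. The same holds for $\dot G_\phi(\Sigma^{(l)})$. If $\Theta^{(k,l)}$ has nonnegative entries, then*
$$\rho_{k,l+1}=\theta_l\chi\,\rho_{k,l}\big(1+O(\sqrt{v_l})\big).\tag{5}$$

*Proof.* Drop the index $l$ and use the notation of (1). Put $y=\phi(h)$ and $\bar y=\pi^\top y$. Each $\delta_i$ is Gaussian with variance $O(v)$. Taylor's theorem and the growth bound on $\phi''$ give, with errors in $L^2$,
$$y_i=\phi(m)+\phi'(m)\delta_i+O(v).$$
Since $\pi^\top\delta=0$, it follows that
$$\bar y=\phi(m)+O(v),\qquad Py-\bar y\mathbf 1=\phi'(m)P\delta+O(v).$$
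In particular, $\mathbb E\bar y^2=V+O(v)$. The covariance recursion and (2) give the exact formulas
$$a_{l+1}=\theta\,\frac{\mathbb E[\bar y\,(Py-\bar y\mathbf 1)]}{\mathbb E\bar y^2},\qquad v_{l+1}=\theta\,\frac{\mathbb E|Py-\bar y\mathbf 1|^2}{\mathbb E\bar y^2}.$$

Write $\delta=ma+w$. The Gaussian vector $w$ is centered and independent of $m$. It satisfies $w\perp\mathbf 1$ and $\mathbb E|w|^2\le qv$. Therefore
$$\mathbb E[\phi(m)\phi'(m)P\delta]=\nu V\,Pa,$$
$$\mathbb E|\phi'(m)P\delta|^2=\mathbb E[m^2\phi'(m)^2]\,|Pa|^2+\mathbb E\phi'(m)^2\,\mathbb E|Pw|^2\le C|a|^2+\chi V\lambda^2v .$$
These prove (3) and (4).

Finally, $\Sigma_{ij}=q+O(\sqrt v)$ and $(\dot G_\phi)_{ij}=\mathbb E\phi'(m)^2+O(\sqrt v)$. This gives the claims about entries. It also gives (5), because $\rho_{k,l+1}=\theta\,\pi^\top(\dot G_\phi\circ\Theta^{(k,l)})\pi/\mathbb E\bar y^2$. ∎

**Lemma B.2.** *Suppose $q_l\in J$ and $v_l\le v_0$ for $k\le l\le L$. Then every entry of $\Theta^{(k,L)}$, and also $\mathbf M_{\rm BSP}^{(k,L)}$, is within constant factors of $\rho_{k,L}$. For $k\le k'\le L$, so is $\rho_{k,k'}\rho_{k',L}$.*

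*Proof.* Each step multiplies entrywise by a positive matrix whose entries differ by at most a factor 2, and then averages. If $L-k<n$, the entries of $\Theta^{(k,L)}$ thus differ by at most a factor $2^n$.

Otherwise, $\Theta^{(k,L)}$ is entrywise within a factor $2^n$ of a multiple of $P^n\Theta^{(k,L-n)}(P^n)^\top$. The entries of that matrix differ by at most a factor $(\min_{ij}(P^n)_{ij})^{-2}$.

In both cases the entries are comparable to their weighted mean $q_L\rho_{k,L}$, and Lemma A.1 gives the claim about BSP. In particular, $\Theta^{(k,k')}$ is entrywise comparable to $\rho_{k,k'}\Sigma^{(k')}$. The recursion is linear and preserves entrywise order, which gives the last claim. ∎

### B.2 Proof of Proposition 4.1

Let $J$ contain the variances of the actions, and call their vectors $z_j$. By hypothesis, there is $c>0$ with $\min_j\langle p,z_j\rangle\le-2c\|p\|$ for all $p\in\mathbb R^2$. Put
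$$Z=c+\max_j\|z_j\|,\qquad R=\frac{Z^2}{2c}+Z,\qquad t_l=\frac{|a_l-a_l^U|}{|a_l^U|}.$$
We prove by induction that, for a constant $K_1\ge K$ chosen below,
$$\|p_l\|\le R,\qquad t_l\le\sqrt K,\qquad v_l/\rho_{k,l}\le K_1\epsilon^2 .\tag{6}$$
At $l=k$ these hold because $p_k=0$ and $|a_k|^2\le v_k\le K\epsilon^2$.

Assume (6) at layer $l$. Then
$$|a_l^U|\ge e^{-R}\epsilon,\qquad |a_l|^2\le(1+K)e^{2R}\epsilon^2,\qquad v_l\le K_1e^R\epsilon^2 .$$
Let $\lambda_\perp<\lambda$ be the norm of $P$ on the complement of $U$ in $\mathbf 1^\perp$, or zero if that complement is trivial. Since $|Pa^U|=\lambda|a^U|$, Lemma B.1 gives, for the chosen action $j$ and small $\epsilon$,
$$p_{l+1}=p_l+z_j+O(\epsilon),\qquad t_{l+1}\le\frac{\lambda_\perp}{\lambda}t_l+O(\epsilon),\tag{7}$$
$$\frac{v_{l+1}}{\rho_{k,l+1}}\le\big(\lambda^2+O(\epsilon)\big)\frac{v_l}{\rho_{k,l}}+C_1\epsilon^2 .$$
The constants in $O(\epsilon)$ may depend on $K_1$. The constant $C_1$ comes from bounding $2C|a_l|^2/\rho_{k,l}$, so it does not.

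Set $K_1=\max\{K,\,2C_1/(1-\lambda^2)\}$, and then take $\epsilon_1$ small. The second and third bounds in (6) follow at layer $l+1$. We may also assume that the error in $p_{l+1}$ has norm at most $c$. Then
$$\|p_{l+1}\|^2\le\|p_l\|^2-2c\|p_l\|+Z^2,\qquad \|p_{l+1}\|\le\|p_l\|+Z.$$
If $\|p_l\|\ge Z^2/(2c)$, the first inequality gives $\|p_{l+1}\|\le\|p_l\|$. Otherwise the second gives $\|p_{l+1}\|\le R$. This completes the induction.

The bounds on $v_L$ follow from (6) and $v_L\ge|a_L^U|^2$. Since $e^{-R}\le\rho_{k,l}\le e^R$ for all $l$, Lemma B.2 gives the bounds on entries. Iterating (7) gives $\limsup t_l=O(\epsilon)$. ∎

## C Proof of Theorem 3.1 (one activation for all graphs)

For $\phi=\cosh-2$, Gaussian exponential moments give
$$G_\phi(\Sigma)_{ij}=e^{(\Sigma_{ii}+\Sigma_{jj})/2}\cosh\Sigma_{ij}-2e^{\Sigma_{ii}/2}-2e^{\Sigma_{jj}/2}+4,$$
$$\dot G_\phi(\Sigma)_{ij}=e^{(\Sigma_{ii}+\Sigma_{jj})/2}\sinh\Sigma_{ij}.$$

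**Three actions.** We have
$$V=e^q\cosh q-4e^{q/2}+4,\qquad \chi=\frac{qe^q\sinh q}{V},\qquad \nu=\frac{q(e^{2q}-2e^{q/2})}{V}.$$
The direction of $z(q,1)$ has the following limits.

| Limit | $\chi$ | $\lvert\nu\rvert$ | Direction of $z$ |
|---|---|---|---|
| $q\to0$ | $\sim q^2$ | $\sim q$ | $(-2,-1)$ |
| $q\to\infty$ | $\sim q$ | $\sim2q$ | $(1,1)$ |
| $q\to\frac23\log2$ | positive limit | $\to0$ | $(0,-1)$ |

These directions span the plane, and $(-2,-1)+2(1,1)+(0,-1)=0$. So $0$ is interior to their convex hull. This property survives small perturbations and positive rescaling of each vector. Hence three zero-bias actions, depending only on $\lambda$, satisfy the hypothesis of Proposition 4.1.

**The first layer.** Put $\gamma=\sigma_1^2/d_0$. As $\gamma\to0$,
$$G_\phi(\Sigma^{(1)})_{ij}=1-\tfrac\gamma2(s_i+s_j)+O(\gamma^2).$$
From $a=\Sigma\pi/q-\mathbf 1$ and $v=\sum_i\pi_i\Sigma_{ii}/q-1$, we obtain
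$$a_2=-\tfrac\gamma2\big(Ps-(\pi^\top s)\mathbf 1\big)+O(\gamma^2),\qquad v_2=O(\gamma^2).$$
Thus $\epsilon=|a_2^U|=\frac12\gamma\lambda|s^U|+O(\gamma^2)$, and $v_2\le K\epsilon^2$ with $K$ independent of small $\gamma$. Fix a small $\gamma$ and apply Proposition 4.1 with $k=2$.

**Stability.** Lemma A.1 gives the required bounds for FSP, for GEV, and for BSP at every layer $k\ge2$.

For $k=1$, the matrix $\Theta^{(1,2)}$ is nonzero and has nonnegative entries, because $x\sinh x>0$ for $x\ne0$. Later multipliers are positive, so $\Theta^{(1,n+2)}$ has positive entries. It therefore lies entrywise between two positive multiples of $\Sigma^{(n+2)}$. Then $\Theta^{(1,L)}$ lies between the same multiples of $\Theta^{(n+2,L)}$, and Lemma A.1 applies again.

Formula (2) bounds $\sigma_l$ above and below. The centered variance vector equals $q_l(2a_l+O(\epsilon^2))$, and $|a_l^U|\ge e^{-R}\epsilon$. Its angle with $U$ is therefore eventually $O(\epsilon)$, which is less than $\eta$ for small $\gamma$.

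**Genericity.** The vector $s^U$ is a polynomial in $X$. Take an eigenvector $u\in U$, and let $X$ have $\mathbf 1+tu$ as its only nonzero column. Then $s^U=\pm2t\lambda u+O(t^2)$. So the polynomial is not identically zero, and its zero set has measure zero. ∎

## D Proof of Theorem 3.2 (an attracting solution)

Non-twin nodes give distinct probability vectors as rows of $P$. The hypothesis on $X_0$ therefore fails only on the zero sets of finitely many nonzero polynomials.

Twins have equal rows in every $\Sigma^{(l)}$ and $\Theta^{(k,l)}$, so both recursions descend to twin classes. The lumped matrix is stochastic, irreducible and reversible, with positive diagonal and distinct rows. There are at least two classes. We keep the names $P$ and $n$ for this lumped chain.

We first build an ideal two-layer map. We then approximate it with one activation, and finally tune the gradient.

### D.1 The ideal map

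Since $P$ is diagonalizable and has distinct rows, $P^2$ has distinct rows. With exponentials taken entrywise, $Pe^{2P\xi}=\mathbf 1+2P^2\xi+O(|\xi|^2)$. So we can fix $\xi\in\mathbb R^n$ such that, for $y=e^{2P\xi}$, the positive vector $Py$ has distinct entries. Then $P\xi$ is not constant. Put $\Sigma_0=(Py)(Py)^\top$.

Let $\Sigma_1$ be the first-layer covariance of $X_0$. Choose $\sigma_1$ so that the $2n$ diagonal entries of $\Sigma_0$ and $\Sigma_1$ are all distinct. By Hermite interpolation, there is a polynomial $p$ with value $\xi_i$ and derivative zero at both $(\Sigma_0)_{ii}$ and $(\Sigma_1)_{ii}$, for every $i$. Since $\mathbb Em^{2j}=(2j-1)!!\,q^j$ for $m\sim N(0,q)$, there is a polynomial $\psi$ with $\mathbb E\psi(m)=p(q)$.

Define
$$u(\Sigma)=P\big(p(\Sigma_{ii})\big)_i,\qquad y(\Sigma)=e^{2u(\Sigma)},\qquad T_0(\Sigma)=Py(\Sigma)y(\Sigma)^\top P^\top .$$
At both $\Sigma_0$ and $\Sigma_1$, the map $T_0$ has value $\Sigma_0$ and derivative zero.

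Let $\mathcal D_0$ and $\mathcal D_1$ be the compact convex sets of PSD matrices within distance $r$ of $\Sigma_0$ and $\Sigma_1$. For small $r$, the map $T_0$ is $\frac14$-Lipschitz on each. Also, every $\Sigma$ in $\mathcal D=\mathcal D_0\cup\mathcal D_1$ has distinct positive diagonal entries and non-constant $u(\Sigma)$.

Put $B=P\operatorname{diag}(y)P$, and define an operator on symmetric matrices by
$$\mathcal J_0(\Theta)=B\,(I\circ\Theta)\,B^\top .$$
Its nonzero spectrum is that of the primitive nonnegative matrix $B\circ B$. By the Perron–Frobenius theorem, it has a simple, strictly dominant eigenvalue $\varrho>0$. The left eigenvector is $F_0(\Theta)=\sum_iw_i\Theta_{ii}$ with all $w_i>0$. The right eigenvector $R_0$ has nonnegative entries and positive diagonal. We use a parameter $t\in[1/(2\varrho),\,2/\varrho]$.

### D.2 Realization by one activation

For activations $f_1,f_2$ and $\epsilon>0$, define
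$$A(\Sigma)=\epsilon^{-1}PG_{f_1}(\Sigma)P^\top,\qquad T(\Sigma)=e^{-2/\epsilon}PG_{f_2}(A(\Sigma))P^\top,$$
$$M_1(\Sigma)=\epsilon^{-1}\dot G_{f_1}(\Sigma),\qquad M_2(\Sigma)=e^{-2/\epsilon}\dot G_{f_2}(A(\Sigma)).$$

**Lemma D.1.** *For every $\eta>0$ there are $\epsilon,N>0$ and compactly supported activations $\phi_t$, depending smoothly on $t$, with the following property. Take $f_1=\phi_t$ and $f_2(x)=N^{-3/4}\phi_t(Nx)$. Then, uniformly on $\mathcal D$ and in $t$,*
$$\|T-T_0\|_{C^1},\quad\|M_1-tI\|,\quad\|M_2-y(\Sigma)y(\Sigma)^\top\|,\quad\|\epsilon A-\mathbf 1\mathbf 1^\top\|$$
*are all less than $\eta$, and $A$ has non-constant diagonal.*

*Proof.* We first record the derivative of $G_f$ in a direction $\Delta$ within the PSD cone. Put $Q_{ij}=\mathbb E[h_if'(h_i)f(h_j)]$. Gaussian interpolation gives
$$D_\Delta(G_f)_{ij}=\Delta_{ij}(\dot G_f)_{ij}+\tfrac12\Delta_{ii}\mathbb E[f''(h_i)f(h_j)]+\tfrac12\Delta_{jj}\mathbb E[f(h_i)f''(h_j)].$$
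Integration by parts gives $\Sigma_{ii}\mathbb E[f''(h_i)f(h_j)]=Q_{ij}-\Sigma_{ij}(\dot G_f)_{ij}$. With $\alpha_i=\Delta_{ii}/(2\Sigma_{ii})$, we get
$$D_\Delta(G_f)_{ij}=(\dot G_f)_{ij}\big(\Delta_{ij}-(\alpha_i+\alpha_j)\Sigma_{ij}\big)+\alpha_iQ_{ij}+\alpha_jQ_{ji}.\tag{8}$$
The coefficient of $(\dot G_f)_{ij}$ vanishes when $i=j$.

We now take successive limits. Each parameter is fixed before the next limit is taken.

*Step 1: the forward map.* Take $f_1=1+\epsilon\psi$ and $f_2(x)=e^x-1$. With $S=PG_\psi(\Sigma)P^\top$, we have exactly
$$A_{ij}=\epsilon^{-1}+u_i+u_j+\epsilon S_{ij},$$
$$(M_2)_{ij}=\exp\Big(2u_i+2u_j+\epsilon\big(S_{ij}+\tfrac12S_{ii}+\tfrac12S_{jj}\big)\Big),$$
$$e^{-2/\epsilon}G_{f_2}(A)_{ij}=(M_2)_{ij}+e^{-2/\epsilon}\big(1-e^{A_{ii}/2}-e^{A_{jj}/2}\big).$$
Here $u$ and $S$ are polynomials in $\Sigma$. For small $\epsilon$, all the conclusions therefore hold except the one about $M_1$. At this stage, $M_1=\epsilon\dot G_\psi$ is small.

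*Step 2: the gradient.* Add $\sqrt{2\epsilon t}\,\omega^{-1}\sin(\omega x)$ to $f_1$, and let $\omega\to\infty$. This changes $G_{f_1}$ by $O(1/\omega)$.

The expectation of $\cos(\omega h_i)$ times a polynomial in $h$ equals $e^{-\omega^2\Sigma_{ii}/2}$ times a polynomial in $(\omega,\Sigma)$. It therefore tends to zero uniformly on $\mathcal D$. Also,
$$2\,\mathbb E[\cos\omega h_i\cos\omega h_j]=e^{-\omega^2\operatorname{Var}(h_i-h_j)/2}+e^{-\omega^2\operatorname{Var}(h_i+h_j)/2}\longrightarrow I_{ij}.$$
This convergence is uniform, because $\operatorname{Var}(h_i\pm h_j)\ge(\sqrt{\Sigma_{ii}}-\sqrt{\Sigma_{jj}})^2$ and the variances are distinct and positive.

So the change in $Q$ tends to zero, and the change in $\dot G_{f_1}$ tends to $\epsilon tI$. By (8), the change in $G_{f_1}$ tends to zero in $C^1$. For large $\omega$, all the conclusions hold for the pair $f_1,f_2$.

*Step 3: a single activation.* Say that $f^{(j)}\to f$ if
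$$\mathbb E\Big[(1+m^2)\big((f^{(j)}-f)^2+((f^{(j)})'-f')^2\big)(m)\Big]\to0$$
for $m\sim N(0,q)$, uniformly for $q$ in compact subsets of $(0,\infty)$. By (8) and Cauchy–Schwarz, this implies $C^1$ convergence of $G$ and uniform convergence of $\dot G$ on compact sets of PSD matrices with positive diagonal. The conclusions are therefore preserved under small changes of this kind.

Multiply $f_1$ and $f_2$ by a sufficiently wide smooth cutoff. They now have compact support, and still $f_2(0)=0$. Set
$$\phi_t(x)=f_1(x)+N^{3/4}f_2(x/N).$$
The difference $\phi_t-f_1$ is $O(N^{-1/4}|x|)$, and its derivative is $O(N^{-1/4})$.

The difference $N^{-3/4}\phi_t(Nx)-f_2(x)=N^{-3/4}f_1(Nx)$ is $O(N^{-3/4})$. Its derivative is $O(N^{1/4})$ on an interval of length $O(1/N)$ and zero elsewhere, so the mean square of the derivative is $O(N^{-1/2})$.

Both differences tend to zero in the above sense. A large $N$ completes the proof. ∎

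### D.3 Tuning and stability

Use the activation $\phi_t$ with zero biases and
$$\sigma_{2j}^2=N^2/\epsilon,\qquad \sigma_{2j+1}^2=N^{-3/2}e^{-2/\epsilon}\qquad(j\ge1).$$
Starting from a pair $(\Sigma,\Theta)$ at an odd layer, the next layer has the pair
$$\big(N^2A(\Sigma),\ N^2P(M_1\circ\Theta)P^\top\big).$$
The layer after that has $(T(\Sigma),\mathcal J_\Sigma\Theta)$, where
$$\mathcal J_\Sigma\Theta=P\big(M_2\circ(P(M_1\circ\Theta)P^\top)\big)P^\top .$$
Choose $r$ small, and then $\eta\le\min\{1,r\}/4$ small. Then $\mathcal J_\Sigma$ is as close as we wish to $t\mathcal J_0$, uniformly on $\mathcal D$ and in $t$.

**Forward convergence.** The map $T$ sends $\mathcal D$ into $\mathcal D_0$ and is $\frac12$-Lipschitz on $\mathcal D_0$. It has a fixed point $\Sigma^*(t)$ within distance $r/2$ of $\Sigma_0$, which is continuous in $t$. For $X$ near $X_0$ we have $\Sigma^{(1)}\in\mathcal D_1$, so $\Sigma^{(2j+1)}=\Sigma^*+O(2^{-j})$. This proves part 2.

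Both limiting covariances, $\Sigma^*$ and $N^2A(\Sigma^*)$, have positive entries and non-constant diagonal. Hence both have $q>0$ and $v>0$, and Lemma A.1 gives the bounds on FSP and GEV.

**Choice of $t$.** A simple, strictly dominant eigenvalue persists under small perturbations. So $\mathcal J_{\Sigma^*(t)}$ has such an eigenvalue, which is real, continuous in $t$, and close to $t\varrho$. It is below 1 at the left endpoint and above 1 at the right endpoint. Fix $t$ so that it equals 1.

The corresponding left and right eigenvectors $F$ and $R$ are close to $F_0$ and $R_0$. In particular, $F(\Theta)\ge c\|\Theta\|$ on the PSD cone.

**Backward convergence.** Fix $k$ and let $\Theta_j=\Theta^{(k,2j+1)}$. The first of these matrices is nonzero. It is $\Sigma^{(k)}$ if $k$ is odd, and it is $P(M_2\circ A)P^\top$, which has positive entries, if $k$ is even.

All the operators $\mathcal J_\Sigma$ are close to $\mathcal J_{\Sigma^*}$, so $F(\Theta_{j+1})\ge\frac12F(\Theta_j)>0$. Since $\phi_t$ has bounded derivatives of all orders, $\mathcal J_\Sigma$ is Lipschitz in $\Sigma$. Hence
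$$\Theta_{j+1}=\mathcal J_{\Sigma^*}\Theta_j+O(2^{-j}\|\Theta_j\|),\qquad F(\Theta_{j+1})=F(\Theta_j)\big(1+O(2^{-j})\big).$$
So $F(\Theta_j)$ has a positive finite limit, and $\Theta_j$ is bounded. On $\ker F$, the operator $\mathcal J_{\Sigma^*}$ has spectral radius below 1. Therefore $\Theta_j$ converges to a positive multiple of $R$.

Up to positive scalars, the limit of $\Sigma^{(L)}\circ\Theta^{(k,L)}$ is close to $\Sigma_0\circ R_0$ along odd $L$, and close to $P(I\circ R_0)P^\top$ along even $L$. These two matrices have nonnegative entries and positive diagonal, also after the twin classes are expanded. Any matrix $E$ close enough to either one satisfies $\beta^\top E\beta\ge c\|\beta\|^2$ for all $\beta\ge0$. Lemma A.1 now bounds BSP above and below, which proves part 1. ∎

## E Proof of Theorem 3.3 (the threshold for flat schedules)

### E.1 An uncertainty inequality

Gaussian integration by parts gives $\mathbb E[m^2\phi(m)^2]=qV(1+2\nu)$. By Cauchy–Schwarz, $(\mathbb E[m\phi\phi'])^2\le\mathbb E[m^2\phi^2]\,\mathbb E\phi'^2$. That is,
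$$\nu^2\le\chi\,(1+2\nu).\tag{9}$$
Hence $|\nu|\le\chi+\sqrt{\chi^2+\chi}$. In particular, $\chi\ge1$ implies $|\nu|\le(1+\sqrt2)\chi$.

### E.2 Part 1

By Lemma B.2, we may replace $\mathbf M_{\rm BSP}^{(k,L)}$ by $\rho_{k,L}$.

Suppose first that $\chi(q_*)<1$. For small $\epsilon$, formula (5) and $\theta_l\le1$ give $\rho_{k,L}\le\mu^{L-k}$ for some $\mu<1$. This is the first alternative, and the gradient vanishes.

Suppose now that $\chi(q_*)\ge1$. By (9) and $\lambda(1+\sqrt2)<1$, we have $\lambda|\nu(q_*)|<\chi(q_*)$. Choose $\kappa\in[\lambda^2,1)$ and a compact interval $J$ around $q_*$ on which $\lambda|\nu|\le\kappa\chi$. Since $|a|^2\le\sqrt v\,|a|$, Lemma B.1 gives
$$|a_{l+1}|\le\theta_l\chi\big(\kappa|a_l|+Cv_l\big),\qquad v_{l+1}\le\theta_l\chi\big(\kappa v_l+C\sqrt\epsilon\,(|a_l|+v_l)\big).$$
Put $N_l=|a_l|+Kv_l$ with $K=4C/(1-\kappa)$. Then
$$N_{l+1}\le\theta_l\chi\Big(\kappa+\frac{1-\kappa}4+O(\sqrt\epsilon)\Big)N_l .$$
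Divide by (5). For small $\epsilon$ and $\mu=(1+\kappa)/2$,
$$N_{l+1}/\rho_{k,l+1}\le\mu\,N_l/\rho_{k,l}.$$
Thus $v_L\le C'\mu^{L-k}\rho_{k,L}$, which is the second alternative. If the gradient stays bounded, then $v_L\to0$, and GEV tends to zero by Lemma A.1. ∎

### E.3 Parts 2 and 3

Put $r(q)=\nu(q)/\chi(q)$. We first show that the following condition suffices.

> $(*)$ On some interval of variances, $\chi>1$ and $r$ takes values on both sides of $1/\lambda$.

The function $r$ is real-analytic for $q>0$. So $(*)$ gives a point $q_*$ at which $\chi>1$ and $\lambda r-1$ changes sign. Given $\epsilon$, pick $q_\pm$ in the interval and within $\epsilon$ of $q_*$, with $\lambda r(q_+)>1>\lambda r(q_-)>0$.

For small $s>0$, the four actions
$$\big(q,\ e^{\pm s}/\chi(q)\big),\qquad q\in\{q_+,q_-\},$$
have $\theta\le1$. The linear map $(x,y)\mapsto(x,y-x)$ sends their vectors $z$ to $(\pm s,\log(\lambda r(q)))$. These are the corners of a rectangle with $0$ in its interior, so the hypothesis of Proposition 4.1 holds.

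Take a unit eigenvector $u\in U$, and let $X$ have $\mathbf 1+\gamma u$ as its only nonzero column. Then $a_1=\pm\gamma\lambda u$ and $v_1=|a_1|^2$. For small $\gamma>0$, Proposition 4.1 applies with $k=1$ and $K=2$ to every input near $X$, and it gives $v_l\le\epsilon$ for all $l$. The resulting schedules are $(q_*,\epsilon)$-flat, and they are stable by Lemma A.1.

It remains to verify $(*)$.

**Case $\sqrt2-1<\lambda<\frac12$.** Take $\phi(x)=e^{x^2/4}$ and $0<q<1$. Then $\nu=q/(2(1-q))$, and (9) is an equality. So $r=2+1/\nu$, and $\chi>1$ exactly when $\nu>1+\sqrt2$. On that range, $r$ takes every value in $(2,\,1+\sqrt2)$, an interval that contains $1/\lambda$.

**Case $\frac12\le\lambda<1$.** Take $\phi(x)=xe^{x^2/4}$ and $0<q<1$, and put $w=q/(1-q)$. Gaussian moments give
$$\nu=1+\tfrac32w,\qquad \chi=1+\frac{3w^2}{4(1+w)}>1 .$$
Thus $r\to1$ as $w\to0$, while $r=35/17>2$ at $w=4$.

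These two functions grow too fast to be activations, so we multiply them by a wide smooth cutoff. By dominated convergence, $\chi$ and $\nu$ converge uniformly on compact subintervals of $(0,1)$ as the cutoff widens. Hence $(*)$ persists, which proves part 2.

**GELU and SiLU.** Both have the expansion $\phi(x)=\frac12x+\frac12bx^2+O(x^4)$ with $b>0$. As $q\to0$,
$$V=\tfrac14q+\tfrac34b^2q^2+O(q^3),\qquad \chi=1+b^2q+O(q^2),\qquad \nu=1+3b^2q+O(q^2).$$
So on some interval $(0,q_1]$ we have $\chi>1$ and $r>1$, while $r\to1$ as $q\to0$. Condition $(*)$ therefore holds whenever $\lambda>1/r(q_1)$. Taking $\lambda_0$ to be the larger of the two resulting constants proves part 3. ∎
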